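# The Minimax Regret of Blocked Collaborative Bandits for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In blocked collaborative bandits, $M$ users from $C$ hidden clusters each receive $T$ recommendations from $N$ items, and no user may receive an item more than $B$ times. Pal, Suggala, Shanmugam and Jain obtained per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ for $B=\Theta(\log T)$. They assumed a constant number of balanced clusters and an incoherent, well-conditioned reward matrix. We remove these structural assumptions and determine the dependence on $C$ and $B$. For $2\le C\le M$ and $N\ge 2T/B$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{T,\ \sqrt{T\big(\min\{C,NB/T\}+CN/M\big)}\Big\}.$$

The upper bound holds for unknown sub-Gaussian noise when $B\ge3\log_2T$. It holds for every $B\ge1$ when the noise law is known. The algorithm finds informative items by screening covariances on nested random samples. It uses exhaustive search, so the improvement is statistical.

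## 1 Introduction

A recommender for books or films gains little by offering the same title twice. It therefore cannot learn a user's opinion of an item by repetition, and must pool feedback from similar users. Bresler, Chen and Shah [1] modeled this situation by placing users in hidden clusters with common preferences.

The closest earlier work is by Pal, Suggala, Shanmugam and Jain [2]. Their algorithm B-LATTICE has regret $\widetilde O(\sqrt{T(1+N/M)})$ when $B=\Theta(\log T)$ and $C=O(1)$. Its analysis uses matrix completion and requires balanced clusters, incoherence, a bounded condition number and subset strong convexity. They ask for weaker assumptions, a guarantee at $B=1$, and a matching lower bound.

More is known without a budget. After the result of [3] for constant $C$, Lee et al. [4] removed the matrix assumptions, and Lu and Zhang [5] obtained the optimal dependence on $C$. The algorithms of [4, 5] measure individual entries by pulling them many times, which a small budget forbids.

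| Paper | Budget | Structure | Regret, up to logarithms |
|---|---|---|---|
| Pal et al. [3] | none | $C=O(1)$, matrix assumptions | $\sqrt{T(1+N/M)}$ |
| Lee et al. [4] | none | any clusters | $\sqrt{C^3T(1+N/M)}$ |
| Lu and Zhang [5] | none | any clusters | $\sqrt{CT(1+N/M)}$ |
| Pal et al. [2] | $\Theta(\log T)$ | $C=O(1)$, matrix assumptions | $\sqrt{T(1+N/M)}$ |
| **This work** | any $B$, under Assumption 1 | any clusters | $\sqrt{T(\min\{C,NB/T\}+CN/M)}$ |

*Table 1. Per-user regret. In [3, 4, 5] users arrive at random, and the bounds are shown for $MT$ arrivals.*

**This Work.** Theorems 1 and 2 give matching bounds in all five parameters. The number of clusters may grow polynomially, and their sizes and reward vectors are arbitrary. In particular, with Gaussian noise, the rate proved in [5] with unlimited repetition is attainable with no repetition.

**Techniques.** There are two main obstacles. First, the items that distinguish two clusters may be rare, and each may carry too little signal to be detected alone. We show a small set of *anchor* items to everyone. We then search a sample of items twice as large as the previous one for sets that correlate with the anchors. A margin argument shows that each doubling loses only a small fraction of the informative items.

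Second, without separation we cannot avoid cutting true clusters, and every additional piece adds to the learning cost. We use shared random shifts to keep the number of pieces of each cluster logarithmic over the entire run.

**Other Related Work.**

*No repetition.* The papers [6, 7] obtain regret bounds at $B=1$ in other models, notably ones with clustered items.

*Sources of our tools.* Accepting and rejecting items in phases follows [2, 8]. Exponential shifts and the bound on near-ties are from Miller, Peng, Vladu and Xu [9]. Our two statistics adapt diagonal thresholding [10] and sparse covariance testing [11]. Reading selected columns in full is an idea from adaptive matrix completion [12]. For large budgets we combine separating arms [4] with the girth argument for spanners [13]. Lemma 1 is a routine variant of data fission [14] and signed-kernel reductions [15], and we claim no novelty for it.

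## 2 Problem Setting and Background

**Notation.** Unmarked norms are Euclidean. We write $\|e\|_{(k)}^2$ for the sum of the $k$ largest squared coordinates of $e$, so that $\|\cdot\|_{(k)}$ is a norm. A vector is *flat of order $s$* if it has $s$ nonzero coordinates, each equal to $\pm1/\sqrt s$. A *$\rho$-sample* of a set includes each element independently with probability $\rho$.

**Problem Setting.** The unknown reward matrix is $P\in[-1,1]^{M\times N}$. Users form at most $C\le M$ unknown clusters, and rows within a cluster are equal. In round $t\in[T]$, each user $u$ receives an item $j_{ut}$ and reports $P_{uj_{ut}}$ plus noise. The noise variables are i.i.d., centered and $1$-sub-Gaussian. Other constant scales follow by rescaling.

Each pair $(u,j)$ may be pulled at most $B$ times. As in [2], $K=T/B$ is an integer and $K\le N$. The learner knows $M,N,T,B,C$. Its regret is

$$\mathrm{Reg}(T)=\frac1M\sum_u\Big(B\max_{|S|=K}\sum_{j\in S}P_{uj}-\mathbb E\sum_{t=1}^TP_{uj_{ut}}\Big).$$

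For a sufficiently large absolute constant $c_0$, put

$$D=\min\{C,N/K\}+\frac{CN}M,\qquad \omega=1+\frac NM,\qquad \lambda=\lceil c_0\log(2MNT)\rceil,\qquad C'=\lambda C.$$

**Definition 1.** The algorithm maintains a partition of the users into *cells*, and only ever refines it. A *fragment* is a nonempty intersection of a cell and a cluster.

### 2.1 Probabilistic Tools

"W.h.p." means with failure probability $e^{-\Omega(\lambda)}$. We use polynomially many such events, so together they fail with probability at most $1/T$. Implicit constants do not depend on $c_0$, so a spare power of $\lambda$ absorbs them. Besides Bernstein's inequality, we use three standard facts [16, 17].

**(T1)** Given numbers $a_j\in[0,4]$, w.h.p. each of $\rho\sum_ja_j$ and the sum over a $\rho$-sample is at most twice the other plus $\lambda$.

**(T2)** Let $e$ have independent centered $O(1)$-sub-Gaussian coordinates. Its projection onto a fixed $d$-dimensional subspace has squared norm $O(d+t)$ with probability at least $1-e^{-t}$.

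**(T3)** Fix vectors $v_1,\dots,v_n$ of norm at most $R$ and a $6$-Lipschitz function $\psi:\mathbb R\to[0,1]$. For independent uniform signs $\sigma_j$, w.h.p.

$$\sup_{\|z_1\|,\dots,\|z_\lambda\|\le R'}\ \sum_j\sigma_j\max_i\psi(\langle z_i,v_j\rangle)=O(\lambda RR'\sqrt n+\sqrt{\lambda n}).$$

The last fact combines contraction, subadditivity of Rademacher complexity under maxima, and McDiarmid's inequality.

## 3 Main Results

**Assumption 1.** Either $B\ge3\log_2T$, or the learner knows the noise law.

**Theorem 1.** *Under Assumption 1, the algorithm B-ANCHOR of Section 4 respects the budget and satisfies, on every instance,*

$$\mathrm{Reg}(T)\le\lambda^{26}\sqrt{TD}=\widetilde O\left(\sqrt{T\Big(\min\Big\{C,\frac{NB}T\Big\}+\frac{CN}M\Big)}\right).$$

For constant $C$, this gives the rate of [2] without its matrix or balance assumptions. For known noise, it also answers the question in [2] about $B=1$.

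**Remark 1.** When $B\ge3\log_2T$, the proof uses only that rewards are independent and sub-Gaussian, with laws determined by the cluster and the item. It therefore covers like/dislike feedback as well.

**Theorem 2.** *Let $2\le C\le M$ and $N\ge2T/B$, and let the noise be standard Gaussian. Every algorithm has*

$$\mathrm{Reg}(T)=\Omega\big(\min\{T,\sqrt{TD}\}\big)$$

*on some instance.*

The regret never exceeds $2T$, so the theorems match up to logarithms. For example, at $B=1$, $M=N=T^2$ and $C=\sqrt T$, the minimax regret is $\widetilde\Theta(T^{3/4})$.

**Remark 2.** The term $CN/M$ pays for learning the items in each cluster. The term $\min\{C,NB/T\}$ pays for finding which set of $K$ items suits a given user. The budget enters the rate only through the latter term.

## 4 The B-ANCHOR Algorithm

Let $\epsilon=\lambda^{25}\sqrt{D/T}$. If $\epsilon\ge1/2$, any feasible policy satisfies Theorem 1, so assume otherwise. Define

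$$g_\ell=2^{-\ell},\qquad n_\ell=2^\ell\lceil\epsilon T\rceil,\qquad t_\ell=n_1+\dots+n_\ell,\qquad L=\lfloor\tfrac12\log_2T\rfloor.$$

Within phase $\ell$, write $g=g_\ell$ and $\alpha=\epsilon/g$. Each cell holds accepted items $F$, active items $A$, and estimates $f_j$. New cells inherit this state.

**Algorithm 1 (B-ANCHOR).** Start with one cell, $F=\emptyset$, $A=[N]$ and $f=0$. For $\ell=1,2,\dots$, until all cells have retired:

1. Retire each cell with $B|F|+t_\ell>T$. From then on, its users receive the earliest accepted unblocked item, or an unblocked active item if there is none.
2. Spend $n_\ell$ rounds on estimation, as described below. This refines the partition and gives each unretired cell raw estimates $\hat f_j$ for $j\in A$.
3. In each unretired cell, replace $f_j$, for $j\in A$, by the point of $[f_j-g,f_j+g]$ nearest to $\hat f_j$. Let $\theta$ be the $(K-|F|)$-th largest estimate on $A$. Move items with $f_j>\theta+2g$ from $A$ to $F$, and delete those with $f_j<\theta-2g$ from $A$.

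The inequalities $|F|<K\le|F|+|A|$ always hold. Hence $F\cup A$ contains an unblocked item in every round. An executed phase has $n_\ell\le T$, so $\alpha\le1$ and $\ell\le L$.

**Implementation Details.** Put $m=\max\{1,\lfloor B/(5L)\rfloor\}$, so that $B/\lambda\le m\le B$. Each phase may read five fresh blocks of $m$ samples of each entry. Samples are independent, have mean $P_{uj}$, and are $\lambda^2$-sub-Gaussian. If $B\ge5L$, they are ordinary observations. Otherwise Lemma 1 produces all of them from one observation.

A *query* reads one block and takes at most $m$ rounds. Rereading a block is free. An unretired user with nothing to query receives any unblocked item of $F\cup A$. That observation is stored unread and is used before any further pull for a query of that entry. Thus no query is ever blocked.

**Dividing cells.** Every change to the partition uses the following step.

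**Algorithm 2 (Divide).** The input is a list of at most $M$ options $h$, scores $d_u(h)$, and a tolerance $\delta$.

1. For every cell $U$ and option $h$, draw an independent exponential variable $\xi_{Uh}$ of mean $2\delta\lambda^3$.
2. Assign $u\in U$ to the option minimizing $d_u(h)-\xi_{Uh}$. Divide each cell according to these assignments.

If a phase would exceed its allotted rounds or make more than $\lambda^2$ calls to Divide, all cells retire. We will show that w.h.p. this does not happen.

**Estimation.** If $m\ge\lambda^{17}/g^2$, single entries can be measured accurately, and we use the simpler procedure in Appendix B.3. Otherwise set

$$w=\lambda^9/\sqrt m,\qquad q=\lfloor\alpha K/\lambda^4\rfloor.$$

A query returns $(\text{block average}-f_j)/w$, clipped to $[-1,1]$. For inactive items and retired users, it returns $0$ without a pull. Given the earlier phases, the five blocks define independent arrays $Y,Y',Z,Z',V$ with independent entries. They have a common mean $Q$, whose rows are constant on fragments.

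The phase runs Refine (Algorithm 4) and then queries $V$ on a $p$-sample of the entries, where $p=q/N$. For each cell $U$ it returns

$$\hat f_j=f_j+\frac{w}{p|U|}\sum_{u\in U:\ (u,j)\text{ sampled}}V_{uj}.\tag{1}$$

**User clustering.** Refine uses the next procedure to make cells nearly homogeneous on a chosen set $J$ of at most $q$ items.

**Algorithm 3 (Split).**

1. Query $Z$ on $[M]\times J$. Compute a least-squares fit $\widehat Q$ with at most $C'$ distinct rows.
2. Query $Z'$ on $[M]\times J$. Call Divide with the distinct rows of $\widehat Q$ as options, tolerance $2\sqrt\lambda$, and scores

$$d_u(h)=\max_{h'\ne h}\frac{|\langle Z'_{u,J}-h,\ h-h'\rangle|}{\|h-h'\|}.$$

An empty maximum is zero.

**Finding informative items.** To *anchor* a set of items, cut it into as few pieces of size at most $q$ as possible and call Split on each. Then query $Y$ and $Y'$ on these items for all users. Let $I$ be the set of anchors, empty at the start of the phase. No item is anchored twice in a phase.

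The *levels* are the powers $\rho$ of $1/2$ in $[\max\{q/N,1/q\},1]$. At level $\rho$, put

$$\nu=\lambda^6\sqrt{\rho\omega},\qquad r=\lceil Mq/(\rho N)\rceil.$$

*Priorities* are independent uniform numbers in $[0,1]$, one per item. The set $J_\rho$ consists of the items of priority at most $\rho$. Let $\Pi$ be the projection of $\mathbb R^M$ that averages within the current cells, and let $\Pi^\perp=\mathrm{Id}-\Pi$.

We use two statistics, with fresh user draws each time.

*Spread of item $j$.* Draw $r$ pairs $(u,v)$, with $u$ uniform and $v$ uniform in the cell of $u$. Average $\frac12(Y_{uj}-Y_{vj})(Y'_{uj}-Y'_{vj})$ over these pairs. The spread $\hat\sigma_j$ is the square root of the positive part of this average.

*Screening a set $H$.* For each $j\in H$, draw $r$ uniform users $u_{j1},\dots,u_{jr}$. For $x$ supported on $I$ and $y$ supported on $H$, define

$$G(x)=\frac{\langle\Pi^\perp Yx,Y'x\rangle}M,\qquad \widehat G(x,y)=\frac1r\sum_{j\in H}\sum_{i=1}^r y_j\,(\Pi^\perp Yx)_{u_{ji}}\,Y'_{u_{ji},j}.$$

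A flat $y$ of order $s\le\rho q$ *passes* if some flat $x$ of the same order satisfies $G(x)\ge4\nu^2$ and $\widehat G(x,y)\ge G(x)/10$. Take a maximal family of passing vectors with disjoint supports. Screening keeps these supports and *drops* the rest of $H$.

**Algorithm 4 (Refine).** If $N\le CK$, anchor a $q/(3N)$-sample of the items and stop. Otherwise run three stages.

1. For each level $\rho$ and each $i=1,\dots,\lceil\log_2N\rceil$, draw fresh priorities. Flag the items $j\in J_\rho\setminus I$ with $\hat\sigma_j\ge(2i+1)\nu$. Anchor the $q$ flagged items of smallest priority, or all of them if there are fewer.
2. Draw fresh priorities, and keep them for Stage 3. At every level, flag the items $j\in J_\rho\setminus I$ with $\hat\sigma_j\ge(\lambda-1)\nu$. After all levels are examined, anchor the flagged items and all items of priority at most $2q/N$.
3. For each level in increasing order, set $H=J_\rho\setminus I$ and repeat:
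   - Screen $H$.
   - If $|H|\le q$, anchor $H$ and move to the next level.
   - Otherwise anchor a $q/(3|H|)$-sample of $H$ and remove it from $H$.

**Running Time.** The least-squares fit and the search over flat vectors may take exponential time. B-LATTICE, in contrast, runs in polynomial time.

**Proof Sketch of Theorem 1.** There are never more than $C'$ fragments (Lemma 2). Each Split removes most of the variance of the set from which its items were sampled, so Refine ends quickly (Lemmas 3 and 5). If two large fragments remain together despite differing on many items, at least half of those items become anchors (Lemma 6). Cells are nearly homogeneous on the anchors, so few such pairs remain. Consequently a phase misestimates $O(\alpha K)$ items per user, at a cost of $O(Bg)$ each. The cost per phase is $O(\epsilon T)$.

## 5 Conclusion and Future Work

Under Assumption 1, we have determined the minimax regret of blocked collaborative bandits up to logarithmic factors, for arbitrary clusters and reward vectors. The result does not cover unknown noise at budgets below $3\log_2T$. The algorithm also needs $C$ and $T$, uses exhaustive search, and has a large logarithmic factor that we have not optimized.

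## Appendix A. Several Samples from One Observation

**Lemma 1.** *Suppose the noise law is known and $d\le\lambda/7$. From one observation with mean $x\in[-1,1]$, one can generate $d$ variables in $\{\pm\lambda^2\}$ whose joint law is within total variation $e^{-\lambda}$ of independent variables with mean $x$.*

*Proof.* Let $\eta$ be the noise. Define polynomials $\mathcal A_k$ by

$$\frac{e^{zy}}{\mathbb Ee^{z\eta}}=\sum_{k\ge0}\mathcal A_k(y)\frac{z^k}{k!}.$$

Then $\mathcal A_0=1$ and $\mathbb E\mathcal A_k(x+\eta)=x^k$. The denominator has modulus at least $1/2$ on the complex disk $|z|\le1/\lambda$. Cauchy's estimate gives $|\mathcal A_k(y)|\le2k!\lambda^ke^{|y|/\lambda}$.

For $\sigma\in\{\pm1\}^d$, put

$$\pi(\sigma\mid y)=2^{-d}\sum_{S\subseteq[d]}\lambda^{-2|S|}\mathcal A_{|S|}(y)\prod_{i\in S}\sigma_i.$$

These numbers sum to one, and

$$|2^d\pi(\sigma\mid y)-1|\le2e^{|y|/\lambda}\sum_{k\ge1}(d/\lambda)^k\le\tfrac13e^{|y|/\lambda}.$$

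If the observation $y$ has $|y|\le\lambda$, they form a probability distribution, and we draw $\sigma$ from it. Otherwise we draw $\sigma$ uniformly. The output is $\lambda^2\sigma$.

The target law is $\mathbb E\pi(\sigma\mid x+\eta)=2^{-d}\prod_i(1+\sigma_ix/\lambda^2)$. The distance from it is at most $\mathbb E[e^{|y|/\lambda}\mathbf 1\{|y|>\lambda\}]\le e^{-\lambda}$. ∎

When $B<5L$, we take $d=5L$ and couple the outputs for all entries to independent samples. The coupling succeeds w.h.p.

## Appendix B. Detailed Proof of Theorem 1

In a phase with $m<\lambda^{17}/g^2$, let $\Delta=g/(4w)$. Then $w\ge4g$ and $\Delta\le1$. Also,

$$\alpha\Delta^2\cdot\frac{\alpha K}{\lambda^4}=\frac{\epsilon^2Km}{16\lambda^{22}}\ge\frac{\lambda^{27}D}{16}.$$

Since $D\ge\omega$, it follows that

$$\alpha\Delta^2q\ge\lambda^{26}D,\qquad \lambda^{26}\omega\le q\le K.\tag{2}$$

Let $b_j=\Pi^\perp Q_{\cdot j}/\sqrt M$ and $b(x)=\sum_jx_jb_j$. Their norms can only decrease as cells are refined. Write $\mathbb E_{u,v}$ for the average over a uniform user $u$ and a uniform $v$ in the same cell. Then

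$$\|b_j\|^2=\tfrac12\mathbb E_{u,v}(Q_{uj}-Q_{vj})^2.\tag{3}$$

### B.1 Analysis of Divide and Split

**Lemma 2.** *Suppose that in every call to Divide, users in the same fragment have scores within $\delta$ of each other for every option. W.h.p., each user's chosen score exceeds its minimum score by at most $2\delta\lambda^4$, and there are at most $C'$ fragments throughout the run.*

*Proof.* W.h.p. all shifts are at most $2\delta\lambda^4$, which gives the first claim.

Fix a fragment in a cell $U$, and a member $v$. Every option chosen in this fragment has $\xi_{Uh}-d_v(h)$ within $2\delta$ of the maximum. If more than $t$ options are chosen, the $t$ largest values are therefore all within $2\delta$ of the $(t+1)$-st.

Condition on that value and on the set of options above it. By memorylessness, these options independently exceed it by more than $2\delta$, each with probability at least $p_0=e^{-1/\lambda^3}$. Thus the number of pieces is dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $p_0$.

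Fragments of one cluster lie in different cells and use independent shifts. A sum of $\mathrm{Geom}(p_1)$ many independent $\mathrm{Geom}(p_0)$ variables is $\mathrm{Geom}(p_1p_0)$. After at most $\lambda^3$ calls, a cluster's fragment count is therefore dominated by $\mathrm{Geom}(1/e)$. It is at most $\lambda$ w.h.p. ∎

Scores are fixed before the shifts are drawn. When the hypothesis holds only w.h.p., we apply the lemma to the process stopped at its first violation.

**Lemma 3.** *Let $\kappa=\lambda^{10}(1+Cq/M)$. W.h.p., Split satisfies the hypothesis of Lemma 2, and after the call:*

*(a) $\sum_{j\in J}\|b_j\|^2=O(\kappa/\lambda)$.*

*(b) If $J$ contains a $\rho'$-sample of a set $H$ that was fixed before the sample was drawn, then $\sum_{j\in H}\|b_j\|^2\le\kappa/\rho'$.*

*Proof.* Restrict all rows to $J$. These columns of $Z,Z'$ have not been read before. Least squares gives

$$\|\widehat Q-Q\|_F^2\le2\langle Z-Q,\widehat Q-Q\rangle.$$

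For each of at most $M^M$ groupings of the rows, $\widehat Q-Q$ lies in a fixed subspace of dimension at most $C'q+1$. By (T2), $\|\widehat Q-Q\|_F^2=O(\lambda M+C'q)$.

The options are independent of $Z'$. Thus w.h.p. every score is within $\sqrt\lambda$ of the score computed with $Q$ in place of $Z'$. This verifies the hypothesis of Lemma 2.

Suppose $u$ chooses $h$, and let $h^*=\widehat Q_u$. Then

$$\|h-h^*\|\le d_u(h)+d_u(h^*)\le2d_u(h^*)+4\lambda^{9/2},\qquad d_u(h^*)\le\|Q_u-h^*\|+\sqrt\lambda.$$

Hence $\|Q_u-h\|\le3\|Q_u-\widehat Q_u\|+O(\lambda^{9/2})$. Square this and average over users. Part (a) follows because a cell's mean minimizes the sum of squared distances to its rows.

For (b), apply (T1) to $(Q_{uj}-Q_{vj})^2$, $j\in H$, for every pair of users. Then use (3) and (a). ∎

### B.2 Analysis of Refine

In Lemmas 4–6 assume $N>CK$. Then $Cq\le N$, $\kappa\le\lambda^{10}\omega$ and $D=C\omega$.

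Let $\bar\Pi$ average within the current fragments. For the analysis only, define

$$a_j=(\bar\Pi-\Pi)Y_{\cdot j}/\sqrt M,\qquad a(x)=\sum_jx_ja_j.$$

**Lemma 4.** *W.h.p., whenever the statistics are computed at level $\rho$, the following hold for all admissible flat $x,y$ of order $s\le\rho q$ and all examined items $j$:*

*(a) $\|a(x)-b(x)\|\le\nu/100$.*

*(b) Both $|G(x)-\|a(x)\|^2|$ and $|\widehat G(x,y)-\langle a(x),b(y)\rangle|$ are at most $\nu(\|a(x)\|+\nu)/100$.*

*(c) $|\hat\sigma_j-\|b_j\||\le\nu$.*

*Proof.* Put $E=Y-Q$ and $E'=Y'-Q$. The partition depends on these arrays only through the list of sets passed to Split. Indeed, fix $Z,Z'$ and all possible shifts, indexed by call, cell and option. Each list then determines a partition independently of $E,E'$. There are at most $e^{q\lambda^3}$ lists.

Apply (T2) with a union bound over lists producing at most $C'$ fragments, and over all flat vectors of order at most $q$. Using $q\le\rho N$ and $C\le N/q\le\rho N$, we get

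$$\frac{\|\bar\Pi Ex\|^2+\|\bar\Pi E'x\|^2}M=O\Big(\frac{C'+q\lambda^3}M\Big)=O(\lambda^3\rho\omega)\le\frac{\nu^2}{\lambda^2}.\tag{4}$$

Since $a(x)-b(x)=(\bar\Pi-\Pi)Ex/\sqrt M$, this proves (a).

Let $\zeta=\lambda\rho^2N/M$. The definitions give

$$\lambda s/M\le\zeta,\qquad \lambda s/r\le\zeta,\qquad \sqrt\zeta+\zeta\le2\lambda\rho\omega\le\nu^2/\lambda^2.\tag{5}$$

There are at most $(2N)^{2s}$ pairs of flat vectors of order $s$. Bernstein's inequality for products of independent sub-Gaussian variables, together with (T2), gives uniformly

$$|\langle Ex,E'y\rangle|/M=O(\sqrt\zeta+\zeta),\qquad \|Ex\|^2/M=O(1+\zeta).\tag{6}$$

These two bounds do not involve the partition. Now expand

$$\frac{\langle\Pi^\perp Yx,Y'y\rangle}M=\langle a(x),b(y)\rangle+\frac{\langle b(x),\bar\Pi E'y\rangle}{\sqrt M}+\frac{\langle Ex,E'y\rangle-\langle\Pi Ex,\Pi E'y\rangle}M.\tag{7}$$

By (4)–(6), the last two terms total $O(\nu/\lambda)(\|a(x)\|+\nu)$. Taking $y=x$ and using (4) proves the bound on $G(x)$.

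Condition on the arrays and the past. The mean of $\widehat G(x,y)$ over the fresh user draws is the left side of (7). Its summands are bounded by $2/r$, and its variance is at most $\|\Pi^\perp Yx\|^2/(Mr)$. Moreover,

$$\|\Pi^\perp Yx\|/\sqrt M\le\|b(x)\|+O(1+\sqrt\zeta).$$

Bernstein's inequality and a union bound over $x,y$ bound the sampling error by $O(\|b(x)\|\sqrt\zeta+\sqrt\zeta+\zeta)$. By (5), this proves (b).

Finally, the average defining $\hat\sigma_j$ has conditional mean (7), with $x$ and $y$ both the $j$-th coordinate vector. Its sampling error is $O(\sqrt{\lambda/r})=O(\sqrt\zeta)$. It is therefore within $O(\nu/\lambda)(\|b_j\|+\nu)$ of $\|b_j\|^2$, which implies (c). ∎

When $\|a(x)\|\ge\nu$, both errors in (b) are at most $\|a(x)\|^2/50$. Also, $G(x)\ge4\nu^2$ forces $\|a(x)\|\ge\nu$. We obtain two implications:

$$y\text{ passes}\ \Longrightarrow\ \|b(y)\|\ge\nu/20,\tag{8}$$

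$$\|a(x)\|\ge3\nu\ \text{ and }\ \langle a(x),b(y)\rangle\ge\|a(x)\|^2/6\ \Longrightarrow\ y\text{ passes}.\tag{9}$$

Let $b_j^0$ be the value of $b_j$ at the end of Stage 1.

**Lemma 5.** *W.h.p., Refine calls Split at most $\lambda^2$ times and takes at most $\lambda^3qm$ rounds. After Stage 2, at every level, each $j\in J_\rho$ with $\|b_j^0\|\ge\lambda\nu$ is an anchor.*

*Proof.* *Stage 1.* Fix a level. Let $N_i$ count the non-anchors with $\|b_j\|\ge2i\nu$ before iteration $i$. Put $\rho'=\min\{\rho,q/(3N_i)\}$, with $\rho'=\rho$ if $N_i=0$.

By Lemma 4(c), only these $N_i$ items can be flagged. By (T1), at most $q$ of them have priority at most $\rho'$. Every non-anchor with $\|b_j\|\ge(2i+2)\nu$ and priority at most $\rho'$ is therefore flagged and anchored.

Apply Lemma 3(b) to the non-anchors with $\|b_j\|\ge(2i+2)\nu$. Since $\kappa/\nu^2\le q/\lambda^2$,

$$N_{i+1}\le\frac{\kappa}{\rho'\nu^2}\le\max\{q/\rho,\ N_i/2\}.$$

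Thus at most $q/\rho$ non-anchors have $\|b_j^0\|\ge(\lambda-2)\nu$.

*Stage 2.* The priorities are fresh. By (T1), at most $3q$ items are flagged per level, and at most $5q$ items have priority at most $2q/N$. Lemma 4(c) gives the assertion about anchors.

*Stage 3.* By (8) and Cauchy–Schwarz, a set $H'$ kept by screening satisfies

$$\sum_{j\in H'}\|b_j\|^2\ge\frac{|H'|\nu^2}{400\rho q}.$$

After a sample of a kept set $H$ is anchored, Lemma 3(b) gives $\sum_{j\in H}\|b_j\|^2\le3\kappa|H|/q$. The next kept set therefore has size at most $1200|H|/\lambda^2\le|H|/2$. Each level needs at most $\log_2N+1$ screenings.

There are at most $\log_2N+1$ levels, so at most $\lambda^2$ calls in total. By (T1) and (2), $|J_\rho|\le3\rho N$ and $r\le2Mq/(\rho N)$. Each drawn user is marginally uniform. Hence each batch of statistics needs $O(q)$ queries per user w.h.p., as does each anchored piece. The time bound follows. ∎

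The next lemma is the main step. Let $M_u$ be the size of the fragment of $u$ at the end of Refine.

**Lemma 6.** *W.h.p., the following holds for all users $u,v$ in the same final cell and all $k\le q$. Let $\Lambda_k$ be the $k$-th largest value of $|Q_{uj}-Q_{vj}|$. Then*

$$k\Lambda_k^2\le2\lambda^{22}\omega\Big(\frac M{M_u}+\frac M{M_v}\Big)+2\sum_{j\in I}(Q_{uj}-Q_{vj})^2.$$

*Proof.* Let $S$ index the $k$ largest differences, with ties broken by index. This set is fixed before Refine starts. The tests are invariant under changing column signs, so assume $Q_{uj}-Q_{vj}\ge\Lambda_k$ on $S$. Put $\gamma^2=\lambda^{22}\omega/k$. At level $\rho$,

$$\lambda\nu/\gamma=\sqrt{\rho k}/\lambda^4.\tag{10}$$

*Step 1: comparing consecutive samples.* Let $\psi$ equal $1$ on $(-\infty,1/6]$, equal $0$ on $[1/3,\infty)$, and be linear in between. For a level with $\rho k\ge\lambda^5$, let

$$S'=\{j\in S:\|b_j^0\|<\lambda\nu\}.$$

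The set $S'$ and the vectors $b_j^0$ are fixed before the priorities of Stage 2 are drawn. W.h.p. $|S'\cap J_\rho|\le3\rho k$. Given $J_\rho$, membership in $J_{\rho/2}$ is decided by independent fair coins. Thus (T3) and (10) give, w.h.p.,

$$\sum_{j\in S'\cap J_\rho}\Psi(j)\le2\sum_{j\in S'\cap J_{\rho/2}}\Psi(j)+O(\rho k/\lambda^2).\tag{11}$$

This holds simultaneously for all functions $\Psi(j)=\max_{i\le\lambda}\psi(\langle z_i,b_j^0\rangle)$ with $\|z_i\|\le2/\gamma$. Take a union bound over $u,v,k,\rho$. The remaining argument is deterministic.

*Step 2: reduction and base cases.* If $\Lambda_k^2\min\{M_u,M_v\}<2M\gamma^2$, the lemma holds. Assume otherwise. At every stage, $u$ and $v$ share a cell and lie in distinct fragments of sizes at least $M_u$ and $M_v$. Every nonnegative flat $x$ of order $s$ on $S$ therefore satisfies

$$\|b(x)\|^2\ge\frac{\min\{M_u,M_v\}}{2M}\langle Q_u-Q_v,x\rangle^2\ge s\gamma^2.\tag{12}$$

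Let $\mu_\rho$ count the non-anchors in $S\cap J_\rho$ after level $\rho$ of Stage 3. It suffices to prove $\mu_1\le k/2$.

If $\rho k<\lambda^5$, then (10) and (12) give $\|b_j^0\|\ge\gamma>\lambda\nu$ on $S$. Lemma 5 gives $\mu_\rho=0$. At the lowest level, either $\rho k<2$ or $\rho<2q/N$, so $\mu_\rho=0$ there too.

Fix any other level, and put $s=\lfloor\rho k/\lambda^3\rfloor$.

*Step 3: one screening.* We claim that each screening at this level admits a vector $z$, with $\|z\|\le2/\gamma$, such that:

- (i) at most $2s$ current anchors in $S'$ have $\langle z,b_j^0\rangle<1/3$;
- (ii) fewer than $s$ dropped items of $S'$ have $\langle z,b_j^0\rangle>1/6$.

If $S'$ contains fewer than $s$ anchors, take $z=0$. Otherwise choose a set $X$ of $s$ anchors in $S'$ that minimizes $\|\sum_{i\in X}a_i\|$. Put

$$x=\mathbf 1_X/\sqrt s,\qquad z=\sqrt s\,a(x)/\|a(x)\|^2.$$

By (10), (12) and Lemma 4(a),

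$$\|a(x)\|\ge\tfrac12\gamma\sqrt s\ge\lambda^3\nu.$$

Hence $\|z\|\le2/\gamma$. Since $z$ lies in the range of $\Pi^\perp$ and $b_j=\Pi^\perp b_j^0$, we have $\langle z,b_j\rangle=\langle z,b_j^0\rangle$.

Every anchor $j\in S'$ has $\|a_j\|\le2\lambda\nu$. If $j\notin X$, exchanging any $i\in X$ for $j$ cannot decrease the minimized norm. Expand the square and average over $i\in X$ to obtain

$$\langle\sqrt s\,a(x),a_j\rangle\ge\|a(x)\|^2-8\lambda^2\nu^2.$$

Thus $\langle z,a_j\rangle\ge1/2$ for all these $j$.

Suppose $s$ anchors had $\langle z,a_j-b_j\rangle>1/6$. Their nonnegative flat vector $x'$ would satisfy $\|a(x')-b(x')\|>\|a(x)\|/6$, contradicting Lemma 4(a). Counting these exceptions and the set $X$ proves (i).

Suppose $s$ dropped items had $\langle z,b_j\rangle>1/6$. Their nonnegative flat vector $y$ would satisfy $\langle a(x),b(y)\rangle>\|a(x)\|^2/6$. It would pass by (9), contradicting the maximality of the kept family. This proves (ii).

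*Step 4: one level.* Form $\Psi$ from the vectors $z$ of the at most $\lambda$ screenings at this level. By (i),

$$\sum_{j\in S'\cap J_{\rho/2}}\Psi(j)\le\mu_{\rho/2}+2\lambda s.$$

Each item counted by $\mu_\rho$ belongs to $S'$ by Lemma 5, and was dropped in one of these screenings. By (ii), all but $\lambda s$ of these items have $\Psi(j)=1$. Applying (11) gives

$$\frac{\mu_\rho}{\rho k}\le\frac{\mu_{\rho/2}}{\rho k/2}+O(\lambda^{-2}).$$

There are at most $\lambda$ levels, so $\mu_1=O(k/\lambda)\le k/2$. ∎

**Corollary 1.** *For either branch of Refine, w.h.p.*

$$\frac1M\sum_u\|Q_u-(\Pi Q)_u\|_{(K)}^2\le\lambda^{25}DK/q.$$

*Proof.* If $N\le CK$, the sample has at most $q$ items by (T1). Lemma 3(b) bounds the left side by

$$\sum_j\|b_j\|^2\le3\kappa N/q=3\lambda^{10}(N/q+CN/M)\le3\lambda^{10}DK/q.$$

Suppose $N>CK$. We have $\|Q_u-Q_v\|_{(q)}^2\le\sum_kk\Lambda_k^2$, where $k$ ranges over the powers of two up to $q$. The average of $M/M_u$ equals the number of fragments. Lemmas 2, 3(a), 5 and 6, together with (3), give

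$$\mathbb E_{u,v}\|Q_u-Q_v\|_{(q)}^2\le\lambda(4\lambda^{22}\omega C'+4\lambda^2\kappa)\le\lambda^{25}D.$$

Apply Jensen's inequality over $v$, and then $\|e\|_{(K)}^2\le(K/q)\|e\|_{(q)}^2$. ∎

### B.3 The Guarantee for One Phase

An active item $j$ is *spoiled* for an unretired user $u$ in phase $\ell$ if $|P_{uj}-f_j|\le2g$ before the phase and $|P_{uj}-f_j|>g$ afterwards. Let $\beta_{u\ell}$ count these items. An item with $|\hat f_j-P_{uj}|\le g$ is not spoiled, by the projection in Step 3 of Algorithm 1.

**Estimation when $m\ge\lambda^{17}/g^2$.** Here a query averages $\lceil\lambda^{17}/g^2\rceil$ samples. Call the answer $W_{uj}$, and let $Q_{uj}=P_{uj}$. Set both to zero for inactive items and retired users. W.h.p. every answer is within $\delta=g/\lambda^6$ of its mean.

Put $q=\lceil\lambda^2D/\alpha\rceil$ and $p=\min\{1,q/N\}$. For a set $I$ of fully queried columns, let $d(u,v)=\max_{j\in I}|W_{uj}-W_{vj}|$.

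1. Query a $p$-sample $\mathcal X$ of the entries.
2. If $N\le CK$, let $I$ be an independent $p$-sample of the items and query these columns. Otherwise start with $I=\emptyset$. While there are $(u,j),(v,j)\in\mathcal X$ with $d(u,v)\le12g/\lambda^2$ and $|W_{uj}-W_{vj}|>g/2$, add $j$ to $I$ and query its column.
3. Call Divide with the users as options, scores $d(u,h)$, and tolerance $2\delta$. For a new cell with chosen option $h$, put $\mathcal N=\{v:d(v,h)\le6g/\lambda^2\}$.
4. For each cell and item, choose $v$ uniformly among the users in $\mathcal N$ with $(v,j)\in\mathcal X$. Return $\hat f_j=W_{vj}$, or zero if there is no such user.

Let $\mathcal E$ be the intersection of all high-probability events in the analysis.

**Lemma 7.** *On $\mathcal E$, every phase finishes within its limits. Moreover,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1M\sum_u\min\{\beta_{u\ell},K\}\Big]\le2\alpha K.$$

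*Proof.* *Case $m<\lambda^{17}/g^2$.* By Lemma 5 and (T1), the phase needs at most $\lambda^4qm\le\alpha T\le n_\ell$ rounds.

Cells smaller than $\alpha M/C'$ contain at most $\alpha M$ users in total. Every other cell has $p|U|\Delta^2\ge\lambda^{25}$ by (2). The array $V$ is independent of the partition. Bernstein's inequality therefore shows that, in these cells, $(\hat f_j-f_j)/w$ from (1) is within $\Delta$ of $(\Pi Q)_{uj}$.

Suppose $|P_{uj}-f_j|\le2g$. Before clipping, the query has mean in $[-1/2,1/2]$ and is $\lambda^{-7}$-sub-Gaussian. Its clipping bias is at most $e^{-\lambda}\le\Delta$, where we use $g\ge T^{-1/2}$. If also $|Q_{uj}-(\Pi Q)_{uj}|\le\Delta$, then $|\hat f_j-P_{uj}|\le3w\Delta<g$.

For users in the large cells, it follows that

$$\min\{\beta_{u\ell},K\}\le\|Q_u-(\Pi Q)_u\|_{(K)}^2/\Delta^2.$$

By Corollary 1 and (2), these users contribute at most $\alpha K$ to the average. The small cells contribute at most another $\alpha K$.

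*Case $m\ge\lambda^{17}/g^2$.* We first bound the number of columns added by the loop. Form a multigraph on the at most $\min\{C',M\}$ distinct rows of $Q$. For each added column, join the two rows that triggered it. They differ by more than $g/3$ in that column, and by at most $13g/\lambda^2$ in each earlier column.

There is no cycle of length at most $\lambda$. Otherwise the triangle inequality, in the column of the cycle's earliest edge, would give $g/3<13g/\lambda$. A multigraph with $n$ vertices and at least $2n$ edges has a subgraph of minimum degree three, and hence a cycle of length at most $2\log_2n+2$. Therefore $|I|<2C'\le q$.

In either branch, each user thus makes $O(q)$ queries. They take $O(\lambda^{19}D/(\epsilon g))\le n_\ell$ rounds.

Users in a common fragment at the start of the phase are within distance $2\delta$. So Lemma 2 applies, and the entire initial fragment of $u$ lies in its set $\mathcal N$. Initial fragments smaller than $\alpha M/C'$ contain at most $\alpha M$ users. W.h.p. every other initial fragment has an entry of $\mathcal X$ in every column, because $p=1$ or $p\alpha M/C'\ge\lambda$. Fix a user $u$ in such a fragment.

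If $N>CK$, the loop's stopping condition shows that all sampled answers from $\mathcal N$ in a given column are within $g/2$ of each other. One of them comes from the initial fragment of $u$. Thus no item is spoiled for $u$.

If $N\le CK$, each $v\in\mathcal N$ has $|Q_{uj}-Q_{vj}|\le g/2$ on all of $I$. By (T1), applied to every pair, these two rows differ by more than $g/2$ on at most $\lambda N/q\le\alpha K$ items. The sample $\mathcal X$ is independent of $W$, $I$ and the shifts. By symmetry, each member of $\mathcal N$ is chosen in a given column with probability at most $1/|\mathcal N|$. The expected number of spoiled items is therefore at most $\alpha K$.

Adding the contribution of the small fragments completes the proof. ∎

### B.4 Final Regret Analysis

Work on $\mathcal E$ and fix a user $u$.

*A surrogate row.* The intervals $[f_j-g_\ell,f_j+g_\ell]$ assigned to item $j$ are nested, starting from $[-1,1]$. Let $\widetilde P_j$ be the point of its last interval nearest to $P_{uj}$.

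If $\widetilde P_j\ne P_{uj}$, then $j$ was spoiled in some phase $\ell$. Both values lie in the preceding interval, so they differ by at most $4g_\ell$. Every feasible allocation has $T$ pulls, with at most $B$ per item. Replacing $P_u$ by $\widetilde P$ therefore changes the user's regret by at most

$$8B\sum_\ell g_\ell\min\{\beta_{u\ell},K\}.\tag{13}$$

By Lemma 7, the expected average of (13) on $\mathcal E$ is at most $16L\epsilon T$.

*Accepted and deleted items.* Let $\theta^*$ be the $K$-th largest coordinate of $\widetilde P$. We claim that after each phase $\ell$ in which $u$ participates:

- accepted items have $\widetilde P_j>\theta^*$;
- deleted items have $\widetilde P_j<\theta^*$;
- active items have $|\widetilde P_j-\theta^*|\le4g_\ell$.

This holds at $\ell=0$. If it holds before a phase, then $\theta^*$ is the $(K-|F|)$-th largest value of $\widetilde P$ on $A$. The new estimates are within $g_\ell$ of $\widetilde P$ on $A$, so $|\theta-\theta^*|\le g_\ell$. The three assertions follow from Step 3 of Algorithm 1.

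*Regret under the surrogate.* If item $j$ is pulled $c_j$ times, this regret equals

$$\sum_jc_j(\theta^*-\widetilde P_j)_++\sum_j(B-c_j)(\widetilde P_j-\theta^*)_+.\tag{14}$$

Suppose $u$ retires at the start of phase $h$, with accepted set $F$. The total number of its pulls outside $F$ is at most $\max\{t_{h-1},T-B|F|\}\le t_h$. Every pull is of an item that is active or accepted at that time. Hence the first sum in (14) is at most

$$\sum_{\ell<h}4g_{\ell-1}n_\ell+4g_{h-1}t_h.$$

Fewer than $K$ items exceed $\theta^*$, and they include $F$. Their unused capacity is therefore at most the number of pulls outside $F$, which is at most $t_h$.

If $h\ge2$, the user did not retire at the start of phase $h-1$. Enough rounds thus remain to exhaust every item accepted before that phase, and these items are played first. Every other item above $\theta^*$ was active at the start of that phase, so its gap is at most $4g_{h-2}=16g_h$. This gap bound is trivial if $h=1$. The second sum in (14) is therefore at most $16g_ht_h$.

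Since $g_\ell n_\ell\le2\epsilon T$ and $g_ht_h\le4\epsilon T$, expression (14) is $O(L\epsilon T)$. Adding (13) and the contribution $2T\Pr(\mathcal E^c)\le2$ gives

$$\mathrm{Reg}(T)=O(L\epsilon T)\le\lambda^{26}\sqrt{TD}.\qquad∎$$

## Appendix C. Proof of the Lower Bound (Theorem 2)

We use the change-of-measure argument of [18]. Order the pulls within a round by user index.

**Lemma 8.** *Let $S_1,\dots,S_d$ be disjoint sets of entries, with $d\ge2$. Let instance $0$ have mean zero on all of them, and obtain instance $a$ by raising the means on $S_a$ to $\Delta$. Let $X_a$ count the pulls in $S_a$ among the first $n$ pulls in $\bigcup_aS_a$, or among all such pulls if there are fewer. If $\Delta\le\frac12\sqrt{d/n}$, then*

$$\frac1d\sum_a\mathbb E_aX_a\le\frac{3n}4.$$

*Proof.* Stop the history at the $n$-th such pull, or at the horizon. The KL divergence from instance $0$ to instance $a$ is $\Delta^2\mathbb E_0X_a/2$. Pinsker's inequality gives

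$$\mathbb E_aX_a\le\mathbb E_0X_a+\tfrac12n\Delta\sqrt{\mathbb E_0X_a}.$$

Average over $a$ and use $\sum_aX_a\le n$. The result is at most $n/d+\frac12n\Delta\sqrt{n/d}\le3n/4$. ∎

### C.1 The Cost of Learning the Users

Let $d=\min\{C,\lfloor N/K\rfloor\}\ge2$, and choose $d$ disjoint blocks of $K$ items. Assign each user an independent uniform block. Its rewards are $\Delta=\min\{1,\frac12\sqrt{d/T}\}$ on that block and zero elsewhere. There are at most $C$ distinct rows.

Fix a user and condition on all other assignments. By Lemma 8 with $n=T$, its expected regret is at least

$$\Delta T/4=\Omega\Big(\min\Big\{T,\sqrt{T\min\{C,N/K\}}\Big\}\Big).$$

### C.2 The Cost of Learning the Items

Partition the users into $C$ known clusters, each of size at most $2M/C$. Choose $K$ disjoint blocks of $d=\lfloor N/K\rfloor\ge2$ items. For a cluster with $M_c$ users, put $n=M_cB$ and

$$\Delta=\min\Big\{1,\tfrac12\sqrt{d/n}\Big\}\ge\min\Big\{1,\tfrac14\sqrt{CN/(MT)}\Big\}.$$

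Independently for each cluster and block, give one uniformly chosen *special* item reward $\Delta$. All other rewards are zero.

Fix a cluster. Let $c_i$ count its pulls in block $i$, and let $c_i^*\le n$ count those of the special item. The cluster makes $Kn$ pulls. Its total regret therefore equals $\Delta\sum_i(n-c_i^*)$, and is also at least $\Delta\sum_i(c_i-c_i^*)$.

Let $X_i^*$ count the special pulls among its first $n$ pulls in block $i$. Considering the cases $c_i\le n$ and $c_i>n$ gives

$$(n-c_i^*)+(c_i-c_i^*)\ge n-X_i^*.$$

Condition on all other special items and apply Lemma 8 to get $\mathbb EX_i^*\le3n/4$. The cluster's expected regret is thus at least $\Delta Kn/8=\Delta M_cT/8$. Summing over clusters and dividing by $M$ gives

$$\Omega\Big(\min\Big\{T,\sqrt{TCN/M}\Big\}\Big).$$

The worst-case regret is at least the average under either prior. The larger of the two bounds is $\Omega(\min\{T,\sqrt{TD}\})$. ∎
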